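# The Limits of Sample-and-Hold Safety with Smooth Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much safety must be lost when a safeguarding controller is implemented digitally. The setting is a smooth control-affine system with unconstrained inputs and exact state samples, a compact safe set with a smooth barrier function, and a Lipschitz safeguarding controller. No control authority is assumed on the boundary. If the barrier condition makes the safe set exponentially attractive, a static feedback with sampling period $T$ limits the violation to order $T^3$, and a model-based design reduces it to order $T^4$ after a fixed number of samples. Both orders are optimal in the worst case, the second even among event-triggered designs with the same mean update rate.

We then determine when violations can be avoided. If no nominal trajectory stays forever on the boundary with zero control authority, a static feedback is exactly safe from every safe state outside a boundary layer of order $T^3$. For autonomous systems with a regular boundary and a full-rank input matrix, this condition is also necessary for violation-free safety to persist under uniformly small, time-periodic model changes that preserve a barrier condition.

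## I. Introduction

Control barrier functions (CBFs) certify safety for inputs that are updated continuously [2]. A digital platform holds its input between updates, and the certificate is then lost. This raises two questions. How small can the resulting violation be made, and when can it be made zero?

One line of work tightens the barrier condition at the sampling instants [3]–[5], and another establishes practical safety through approximate discrete-time models [6]. The best general inter-sample rate we know of is due to Breeden, Garg and Panagou [5]. Their margin is quadratic in the sampling period $T$, provided their tightened condition is feasible. They ask whether higher-order approximations can do better.

Bahati, Ong and Ames [1] approach both questions through Input-to-State Safety (ISSf) [7], [8]. For a linear decay rate, their analysis bounds the violation of a sampled nominal controller by $O(T)$. They remove the violation by adding $\frac1\varepsilon\mathcal L_gh^\top$ to the controller, assuming that $\mathcal L_gh\neq0$ on the whole boundary. That assumption fails for every compact safe set of an underactuated system with a constant input matrix (Remark 1). Violations near states with $\mathcal L_gh=0$ have been observed on hardware [10].

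Event-triggered control meets a similar difficulty. In [9], a particular trigger is shown to have no minimum inter-event time, and one is recovered by strengthening the barrier condition or enlarging the safe set. This does not settle whether a better design could always avoid such concessions.

This paper answers both questions for smooth data and Lipschitz nominal controllers, with no assumption on $\mathcal L_gh$.

- For compact, exponentially attractive safe sets, the violation can be made $O(T^3)$ at all times and $O(T^4)$ after a fixed number of samples (Theorems 1 and 2).
- Neither order can be improved in general. There is a system, safe in continuous time, for which every held input of finite mean update rate violates safety from every initial state (Theorems 5 and 6).
- Violations can be avoided outside a layer of order $T^3$ unless the nominal closed loop has a *trap*, a trajectory that stays forever in $\{h=0,\ \mathcal L_gh=0\}$ (Theorem 3). Under regularity and rank conditions, the absence of traps is equivalent to violation-free safety of all nearby safeguarded systems (Theorem 4).

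Several ingredients are borrowed. The adjusted controller comes from [1], [7], and state-dependent tuning of its gain from [8]. Fliess expansions and multirate holds are standard in digital redesign [11], [12], as are input loops that generate area [13]. The trap condition is a safety analogue of the Jurdjevic–Quinn condition [14], and boundary residence in continuous time is studied in [15]. The fourth-order lower bound uses a quadratic drift of the kind studied in [16]. The role of singular controls in sampled reachability appears in [17].

*Notation.* We write $\|\cdot\|$ for the Euclidean and induced norms, and $\mathcal L$ for the Lie derivative. Smooth means $C^\infty$. The letter $c$ denotes positive constants that depend only on the problem data and may change from line to line.

## II. Safety with Held Inputs

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
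with a nominal controller $k$ and a nonempty safe set $\mathcal C=\{h\ge0\}$, where $\partial\mathcal C=\{h=0\}$ and $\operatorname{Int}\mathcal C=\{h>0\}$. Violation is measured by $-h$.

**Assumption 1** *(Regularity).* The functions $f,g,h$ are smooth, $k$ is locally Lipschitz, and $\mathcal D=\{h\ge-d\}$ is compact for some $d>0$. •

**Assumption 2** *(Barrier Condition).* There is a $\lambda$-Lipschitz function $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$ such that
$$\mathcal L_fh+\mathcal L_gh\,k\ge-\alpha(h)\quad\text{on }\mathcal D.\qquad\bullet$$

**Assumption 3** *(Exponential Attractivity).* There is $\gamma>0$ such that $\alpha(s)\le\gamma s$ for all $s\le0$. •

The usual choice $\alpha(s)=\gamma s$ satisfies Assumption 3, which is not needed in Section IV. We allow $f,g,k$ to depend periodically on time, with a common period. Time is then treated as an extra state on a circle and omitted from the notation.

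**Definition 1** *(Held Input).* An input is *held* if it is piecewise constant with finitely many updates in each bounded interval. Its *mean rate* is $\limsup_{t\to\infty}\#(t)/t$, where $\#(t)$ counts the updates in $[0,t]$. •

Any periodic, event-triggered or self-triggered design with inter-event times at least $T$ has mean rate at most $1/T$.

We use the shorthand
$$F=f+gk,\qquad b=\mathcal L_gh^\top,\qquad \kappa=\frac{\partial b}{\partial x}F,\qquad H=\frac{\partial b}{\partial x}g .$$
These functions are bounded and Lipschitz on $\mathcal D$. Along any trajectory in $\mathcal D$,
$$\dot h\ge-\alpha(h)+b^\top(u-k),\qquad \dot b=\kappa+H(u-k).\tag{2}$$
For $\nu\ge0$, let $\eta_\nu$ solve $\dot\eta=-\alpha(\eta)-\nu$ with $\eta(0)=h(x_0)$, where $x_0\in\mathcal C$ is the initial state. Under Assumption 3, $\eta_\nu\ge-\nu/\gamma$.

**Lemma 1** *(Comparison).* Under Assumptions 1–2, let $x$ be any trajectory in $\mathcal D$ on $[a,a+\tau]$, with $\lambda\tau\le\ln2$. Suppose $b^\top(u-k)\ge s^+-s^-$ along it, where $s^\pm\ge0$. If $\Delta=h(x)-\eta_\nu$ satisfies $\Delta(a)\ge0$, then on this interval
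$$\Delta(t)\ge\tfrac12\Delta(a)+\tfrac12\int_a^t(s^++\nu)-2\int_a^ts^-.$$

*Proof.* By (2), $\dot\Delta\ge-\ell(t)\Delta+s^++\nu-s^-$ for a measurable $\ell$ with $|\ell|\le\lambda$. The factors $\exp(-\int_s^t\ell)$ in the variation of constants formula lie in $[1/2,2]$. ∎

## III. Practical Safety of High Order

We group $N$ consecutive holds into a *block* of length $\tau$, whose initial state $\xi$ lies in $\mathcal D'=\{h\ge-d/2\}$. Throughout, $\tau$ is below a threshold that depends only on the data. In particular, Lemma 1 applies, and inputs bounded by $\max_{\mathcal D}\|k\|+2$ cannot move the state out of $\mathcal D$ during a block. Within each proof, the constants $c$ are independent of $N$ until $N$ is fixed.

### A. Third Order from a Static Adjustment

With $x_i=x(iT)$, consider the controller
$$u(t)=k(x_i)+KT\frac{b(x_i)}{\|b(x_i)\|},\qquad t\in[iT,(i+1)T),\tag{3}$$
where the last term is zero if $b(x_i)=0$.

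**Theorem 1** *(Third-Order Safety).* Consider system (1) under Assumptions 1–2. There exist $K,c,T_0>0$ such that, for $T\le T_0$ and $x_0\in\mathcal C$, controller (3) gives
$$\|u(t)-k(x(t))\|\le cT,\qquad h(x(t))\ge\eta_{cT^3}(t)-cT^3\tag{4}$$
as long as the state remains in $\mathcal D'$. If Assumption 3 also holds, then $h(x(t))\ge-c(1+1/\gamma)T^3$ for all $t\ge0$.

*Proof.* Let $L_k$ be a Lipschitz constant of $k$ on $\mathcal D$. Let $B$ bound $\|f+gu\|$ on $\mathcal D$ for $\|u\|\le\max_{\mathcal D}\|k\|+1$. Take $K=1+L_kB$ and $KT\le1$. Then $\|k(x_i)-k(x)\|\le L_kBT$ during a hold, which gives the first bound in (4).

The inner product of $b(x)$ with the direction in (3) is at least $\|b(x)\|-2\|b(x)-b(x_i)\|$. Hence
$$b(x)^\top(u-k(x))\ge T\|b(x)\|-2KT\|b(x)-b(x_i)\|.$$
On a block of length $\tau=NT$, (2) gives $\|\dot b-\kappa(\xi)\|\le c\tau$. We may therefore use Lemma 1 with
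$$s^+=T\|b\|,\qquad s^-=cT^2(\|\kappa(\xi)\|+\tau).$$
Pairing the times $t$ and $t+\tau/2$ and applying the triangle inequality gives $\int\|b\|\ge\tau^2\|\kappa(\xi)\|/4-c\tau^3$ over the block. If $\Delta\ge0$ at the start of the block, then at its end
$$\Delta\ge\tfrac18T\tau^2\|\kappa(\xi)\|+\tfrac12\nu\tau-cT^2\tau\|\kappa(\xi)\|-cT\tau^3 .$$
Fix $N\ge8c$ and $\nu=2cT\tau^2$. By induction, $\Delta\ge0$ at the end of every block. Inside a block, $\Delta\ge-2\int s^-\ge-cT^3$. This proves (4).

Under Assumption 3, the bound $\eta_\nu\ge-\nu/\gamma$ gives the last claim and keeps the state in $\mathcal D'$ for small $T$. ∎

Controller (3) needs no prediction and no memory. To gain one more order, we plan a continuous reference input for each block and then convert it into holds.

### B. Tuning the Adjustment

On a block $[0,\tau]$, let $\bar x$ be the trajectory from $\xi$ under
$$\bar u=k(\bar x)+\frac1\varepsilon b(\bar x),\qquad \varepsilon=\frac{\|b(\xi)\|}{\tau}+\|\kappa(\xi)\|+\tau.\tag{5}$$
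This is the adjusted controller of [1], retuned at each block. Write $\bar b=b(\bar x)$, and denote the barrier value gained from the adjustment by
$$\Gamma=\frac1\varepsilon\int_0^\tau\|\bar b\|^2dt.$$

**Lemma 2** *(Reference Input).* Under Assumption 1, $\bar x$ remains in $\mathcal D$, the signal $\bar u$ is $c$-Lipschitz in time, and
$$\|\bar b\|\le c\,\varepsilon\tau,\qquad \varepsilon\tau^3\le c(\Gamma+\tau^4).\tag{6}$$

*Proof.* As long as $\|\bar b\|\le\varepsilon$, the input is bounded, so $\bar x\in\mathcal D$ and $\|\bar x-\xi\|\le c\tau$. By (2),
$$\dot{\bar b}=\kappa(\bar x)+H(\bar x)\bar b/\varepsilon .$$
Since $\varepsilon\ge\|\kappa(\xi)\|+\tau$, we have $\|\dot{\bar b}\|\le c\varepsilon+c\|\bar b\|/\tau$. Also $\|\bar b(0)\|\le\varepsilon\tau$, so Grönwall's inequality gives $\|\bar b\|\le c\varepsilon\tau$. This is less than $\varepsilon$ for small $\tau$, so the bounds hold on the whole block.

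Substituting back gives $\|\dot{\bar b}-\kappa(\xi)\|\le c\tau$. Thus $\|\dot{\bar b}\|\le c\varepsilon$, and $\bar u$ is $c$-Lipschitz. Moreover, $\bar b$ is within $c\tau^2$ of $b(\xi)+t\kappa(\xi)$. Equivalence of norms on affine functions, after rescaling to $[0,1]$, yields
$$\varepsilon^2\tau^3=\tau\big(\|b(\xi)\|+\tau\|\kappa(\xi)\|+\tau^2\big)^2\le c\int_0^\tau\|\bar b\|^2dt+c\tau^5 .$$
Dividing by $\varepsilon\ge\tau$ completes the proof. ∎

### C. Holding the Reference Input

We do not need to reproduce the final state of the reference. It is enough to reach nearly the same barrier value, or a larger one.

**Lemma 3** *(One-Sided Matching).* Under Assumption 1, let $N$ be a multiple of $5$. There is an input $u$ with $N$ equal holds on $[0,\tau]$ whose trajectory $x$ from $\xi$ satisfies
$$\|u-\bar u\|_\infty\le c\tau/\sqrt N,\qquad h(x(\tau))\ge h(\bar x(\tau))-c\tau^5.\tag{7}$$

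*Proof. Expansion.* Let $X_0=f+g\bar u(0)$, and let $X_1,\dots,X_m$ be the columns of $g$. Consider any input $\bar u(0)+v$ with $\|v\|_\infty\le c\tau$, and set $v_0=1$. Every smooth function $\varphi$ satisfies
$$\varphi(x(t))=\varphi(\xi)+\sum_{i=0}^m\int_0^tv_i(s)\,\mathcal L_{X_i}\varphi(x(s))\,ds .$$
Give the index $0$ weight one and every other index weight two. An iterated integral of total weight $w$ is then $O(\tau^w)$. Apply the identity to $h$, and again to each resulting integrand until its weight is at least five. Up to $O(\tau^5)$, the value $h(x(\tau))$ is a sum of three kinds of terms.

1. Terms with only zero indices, which do not depend on $v$.
2. Terms with one nonzero index and at most two zeros, which depend only on the moments $\int_0^\tau t^jv\,dt$ for $j=0,1,2$.
3. The term $\int_0^\tau v^\top H(\xi)y\,dt$, where $y(t)=\int_0^tv$.

The symmetric part of $H(\xi)$ contributes $\frac12y(\tau)^\top H(\xi)y(\tau)$, which depends only on the zeroth moment. Let $\Omega$ be the skew part, and put $Q(v)=\int_0^\tau v^\top\Omega y\,dt$. If $v$ has the same three moments as $\bar v=\bar u-\bar u(0)$, then
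$$h(x(\tau))-h(\bar x(\tau))=Q(v)-Q(\bar v)+O(\tau^5).\tag{8}$$

*Matching the moments.* Sampling $\bar v$ at the $N$ update times causes an error of at most $c\tau/N$. Divide the block into five equal cells, and restore the three moments by adding a constant vector on each of the first three cells. This linear system is invertible, because a quadratic with zero integral over three disjoint intervals has three roots. After rescaling to $[0,1]$, its matrix is independent of $\tau$ and $N$. We obtain a held signal $v^1$ with the required moments and
$$\|v^1-\bar v\|_\infty\le c\tau/N,\qquad |Q(v^1)-Q(\bar v)|\le c\|\Omega\|\tau^4/N.\tag{9}$$
If $\Omega=0$, as it is for a single input, we are done.

*Adding a loop.* Otherwise, let $\psi_1,\psi_2$ take the values
$$(1,-3,3,-1,0),\qquad(0,1,-3,3,-1)$$
on the five equal cells of $[0,1]$. These are third differences, so both functions are orthogonal to quadratics. Their primitives $\Psi_i(s)=\int_0^s\psi_i$ satisfy
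$$\int_0^1\psi_2\Psi_1=-\int_0^1\psi_1\Psi_2=\tfrac1{10}.$$
Choose unit vectors $a_1,a_2$ with $a_2^\top\Omega a_1=\|\Omega\|$, and put
$$v^2(t)=\rho\big(\psi_1(t/\tau)a_1+\psi_2(t/\tau)a_2\big).$$
Then $Q(v^2)=\rho^2\tau^2\|\Omega\|/5$. Choose $\rho\ge0$ so that this equals $|Q(v^1)-Q(\bar v)|$. By (9), $\rho\le c\tau/\sqrt N$. Since $Q$ is quadratic,
$$Q(v^1+v^2)+Q(v^1-v^2)=2Q(v^1)+2Q(v^2)\ge2Q(\bar v).$$
For one choice of sign, $v=v^1\pm v^2$ therefore satisfies $Q(v)\ge Q(\bar v)$. Its moments are unchanged, so (8) gives (7). ∎

### D. Fourth-Order Practical Safety

The *block controller* reads the state at the start of each block, computes (5) from the model, and applies the holds of Lemma 3. That lemma controls $h$ only at the ends of blocks. The remaining step is to show that the value gained in one block pays for the inter-sample loss in the next.

**Theorem 2** *(Fourth-Order Safety).* Consider system (1) under Assumptions 1–3. There exist an integer $N$ and constants $c,T_0>0$ such that, for $T\le T_0$ and $x_0\in\mathcal C$, the block controller with holds of length $T$ gives $\|u(t)-k(x(t))\|\le cT$ and
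$$h(x(t))\ge\begin{cases}-cT^3,&0\le t<NT,\\-cT^4,&t\ge NT.\end{cases}$$
If the first $O(\log(1/T))$ holds may be shorter than $T$, then $h(x(t))\ge-cT^4$ can be achieved for all $t\ge0$.

*Proof.* We treat both claims by allowing block lengths $\tau_j\le\bar\tau:=NT$ with $\tau_{j+1}\le2\tau_j$, for $j=0,1,\dots$

*Inside a block.* Omit the index $j$. Grönwall's inequality and (7) give $\|x-\bar x\|\le c\tau^2/\sqrt N$. Since $\varepsilon\ge\tau$, it follows that
$$\|b(x)\|\le c\varepsilon\tau,\qquad u-k(x)=\frac{b(x)}\varepsilon+e,\qquad\|e\|\le\frac{c\tau}{\sqrt N}.\tag{10}$$
In particular, $\|u-k(x)\|\le c\tau$. Completing the square, as in the ISSf estimate of [7], gives
$$b^\top(u-k)\ge-\tfrac14\varepsilon\|e\|^2\ge-c\,\varepsilon\tau^2/N.\tag{11}$$

*Ends of blocks.* Let $\Delta_j$ be the value of $h(x)-\eta_\nu$ at the start of block $j$, so $\Delta_0=0$. Suppose $\Delta_j\ge0$. Apply Lemma 1 to the reference, with $s^+=\|\bar b\|^2/\varepsilon_j$ and $s^-=0$, and then use (7):
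$$\Delta_{j+1}\ge\tfrac12\Gamma_j+\tfrac12\nu\tau_j-c\tau_j^5 .$$
With $\nu=2c\bar\tau^4$, induction gives
$$\Delta_{j+1}\ge\tfrac12\Gamma_j\ge0.\tag{12}$$
As $\eta_\nu\ge-\nu/\gamma$, every block starts in $\mathcal D'$ when $\bar\tau$ is small. The construction therefore continues for all time.

*Blocks after the first.* By (10), $\|b(\xi_{j+1})\|\le c\varepsilon_j\tau_j$. Also $\|\kappa(\xi_{j+1})\|\le\|\kappa(\xi_j)\|+c\tau_j\le c\varepsilon_j$. Hence (5) and (6) give
$$\varepsilon_{j+1}\tau_{j+1}^3\le c\,\varepsilon_j\tau_j^3\le c(\Gamma_j+\bar\tau^4).$$
Lemma 1, (11) and (12) show that, throughout block $j+1$,
$$h(x)-\eta_\nu\ge\tfrac14\Gamma_j-\frac cN(\Gamma_j+\bar\tau^4).$$
This constant $c$ is independent of $N$. For $N\ge4c$ we obtain $h(x)\ge-\nu/\gamma-\bar\tau^4/4$.

*The first block.* By (5), there is a constant $c_1$ with
$$\|b(x)\|\ge\|b(\xi_0)\|-c\tau_0\ge(\varepsilon_0-c_1)\tau_0 .$$
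If $\varepsilon_0\ge2c_1$, then $\|b\|/\varepsilon_0\ge\tau_0/2\ge\|e\|$ for large $N$, so $b^\top(u-k)\ge0$. Otherwise (11) gives $b^\top(u-k)\ge-c\tau_0^2$. In both cases Lemma 1 yields $h(x)\ge-\nu/\gamma-c\tau_0^3$.

Fix a multiple $N$ of $5$ that meets these requirements. Taking $\tau_j=\bar\tau$ proves the first claim. For the second, take $\tau_j=\min\{1,2^{j-J}\}\bar\tau$, where $J$ is the least integer with $2^{-3J}\le\bar\tau$. Then $\tau_0^3\le\bar\tau^4$, and only $NJ=O(\log(1/T))$ holds are shortened. ∎

A violation of size $\delta$ is thus attainable at mean rate $O(\delta^{-1/4})$, compared with $O(\delta^{-1})$ from the practical safety bound in [1].

## IV. Violation-Free Safety Without Control Authority

In this section the nominal system is autonomous. Let
$$\mathcal Z=\{x\in\partial\mathcal C:\ b(x)=0\}.$$

**Remark 1** *(Loss of Control Authority).* The violation-free results of [1] assume that $\mathcal Z$ is empty. Suppose $g$ is constant and $m<n$, and choose $p\ne0$ with $p^\top g=0$. At a maximizer of $p^\top x$ over the compact set $\mathcal C$, the gradient $\nabla h$ is a multiple of $p$. This point belongs to $\mathcal Z$. •

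What matters is whether the state can stay in $\mathcal Z$.

**Definition 2** *(Trap).* A *trap* is a solution of $\dot x=F(x)$ that belongs to $\mathcal Z$ for all $t\ge0$. •

**Definition 3** *(Neighbor).* A *$\delta$-neighbor* of $(f,g,k)$ is a triple $(\tilde f,\tilde g,\tilde k)$, possibly time-periodic, whose entries are uniformly within $\delta$ of $f,g,k$ on $\mathcal D$. It must satisfy Assumptions 1–2 with the same $h$ and some function $\tilde\alpha$. Its derivatives need not be close to those of $f,g,k$. •

Every neighbor is safe in continuous time, and the nominal system is its own neighbor.

### A. Safety in the Absence of Traps

We apply (3) with $k+b$ in place of $k$:
$$u(t)=k(x_i)+b(x_i)+KT\frac{b(x_i)}{\|b(x_i)\|}.\tag{13}$$

**Theorem 3** *(Violation-Free Safety).* Consider system (1) under Assumptions 1–2, and suppose it has no trap. There is $\delta>0$ such that every $\delta$-neighbor admits $K,c,T_0>0$ with the following property. If $T\le T_0$ and $h(x_0)\ge cT^3$, then controller (13), formed from the neighbor's data, keeps $x(t)\in\operatorname{Int}\mathcal C$ for all $t\ge0$.

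*Proof.* Let $\Phi_t$ be the flow of $F+gb$. Along it, $\dot h\ge-\alpha(h)+\|b\|^2$, so $\mathcal C$ and its interior are forward invariant. A solution that stayed in $\partial\mathcal C$ would have $b\equiv0$ and would be a trap.

The sets $\{x\in\mathcal C:h(\Phi_t(x))>0\}$ are therefore relatively open, increase with $t$, and cover $\mathcal C$. By compactness, there are $\theta,\mu>0$ with $h(\Phi_\theta(x))\ge2\mu$ on $\mathcal C$. Grönwall's inequality then provides $\delta_1>0$ such that every Lipschitz curve in $\mathcal C$ satisfies
$$\|\dot x-(F+gb)(x)\|\le\delta_1\ \text{ a.e. on }[t-\theta,t]\quad\Longrightarrow\quad h(x(t))\ge\mu.\tag{14}$$

Choose $\delta$ so that, for every $\delta$-neighbor, $\tilde f+\tilde g(\tilde k+\tilde b)$ is within $\delta_1/2$ of $F+gb$ on $\mathcal C$. The controller $\tilde k+\tilde b$ satisfies Assumption 2, so Theorem 1 applies to it. From now on, the constants, including $\lambda$, are those of the neighbor.

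Suppose $h$ first vanishes at a time $t^*$. While $\eta_\nu\ge0$, we have $\eta_\nu(t)\ge e^{-\lambda t}h(x_0)-\nu t$. If $h(x_0)$ is at least a sufficiently large multiple of $T^3$, then (4) excludes $t^*\le\theta$. For small $T$, the input bound in (4) ensures the hypothesis of (14), which excludes $t^*>\theta$. ∎

Traps can often be ruled out from the plant alone.

**Corollary 1** *(Controllable Plants).* Under Assumptions 1–2, suppose $\nabla h\ne0$ on $\partial\mathcal C$. Then the linearization of (1) along a trap is uncontrollable on every time interval. In particular, Theorem 3 applies whenever (1) is a controllable linear system, or is linearizable by regular static feedback near each point of $\partial\mathcal C$.

*Proof.* Let $\zeta$ be a trap, and put $\varphi_t(x)=\mathcal L_fh(x)+b(x)^\top k(\zeta(t))$. Then $\varphi_t(\zeta(t))=0$, and for $x\in\partial\mathcal C$,
$$\varphi_t(x)\ge b(x)^\top\big(k(\zeta(t))-k(x)\big)\ge-c\|x-\zeta(t)\|^2 .$$
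The Lagrange multiplier rule gives $\nabla\varphi_t(\zeta)=\ell(t)\nabla h(\zeta)$, with $\ell$ continuous.

Let $A(t)$ be the state matrix of the linearization, and set $p=\nabla h(\zeta)$. The last identity reads $\dot p+A^\top p=\ell p$. Thus $e^{-\int\ell}p$ is a nonzero adjoint solution orthogonal to the columns of $g(\zeta)$, which proves uncontrollability. Controllability of the linearization is preserved by changes of coordinates and regular static feedback, so the listed plants have no traps. ∎

### B. The Cost of Holding an Input

The negative results on mean rates rest on one estimate.

**Lemma 4** *(Mean-Square Holding Error).* Let $r:\mathbb R\to\mathbb R^m$ be smooth, periodic and nonconstant. There is $c_0>0$ such that, for $0<T\le1$, every held input of mean rate at most $1/T$ and every solution of $\dot y=u-r(t)$ satisfy
$$\liminf_{t\to\infty}\frac1t\int_0^t\|y\|^2\ge c_0T^4 .$$

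*Proof.* Let $P$ be a period. Choose a component $i$ and an interval $I\subset[0,P]$ on which $|\dot r_i|\ge a>0$. Consider a subinterval of $I+jP$ on which $u$ is constant, and identify it with $[0,l]$. There $\ddot y_i=-\dot r_i$ has one sign. With $\phi(s)=s^2(l-s)^2$, two integrations by parts give
$$\Big|\int_0^ly_i\phi''\Big|=\Big|\int_0^l\dot r_i\phi\Big|\ge\frac{al^5}{30}.$$
Since $\int_0^l(\phi'')^2=4l^5/5$, the Cauchy–Schwarz inequality yields $\int_0^ly_i^2\ge a^2l^5/720$.

The updates cut the first $M$ copies of $I$ into at most $M+\#(MP)$ pieces. By convexity,
$$\int_0^{MP}\|y\|^2\ge\frac{a^2}{720}\,\frac{(M|I|)^5}{(M+\#(MP))^4}.$$
Dividing by $MP$ and letting $M\to\infty$ proves the claim, with $c_0=a^2|I|^5/(720P(1+P)^4)$. ∎

### C. Necessity of the Trap Condition

**Theorem 4** *(Characterization of Robust Violation-Free Safety).* Consider the autonomous system (1) under Assumptions 1–2. Suppose $\nabla h\ne0$ on $\partial\mathcal C$ and $g$ has full column rank on $\mathcal Z$. The following are equivalent.

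(a) There is no trap.

(b) The conclusion of Theorem 3 holds.

(c) There is $\delta>0$ such that, for every $\delta$-neighbor, every $x_0\in\operatorname{Int}\mathcal C$ can be kept in $\mathcal C$ by some held input of finite mean rate.

*Proof.* Theorem 3 shows that (a) implies (b), and (b) implies (c) by taking $T$ small. Suppose now that $\zeta$ is a trap. For each small $\sigma>0$, we construct a $c\sigma$-neighbor that violates the property in (c), with $c$ independent of $\sigma$.

*Step 1: Closing the trap.* By compactness, there are $t_1\ge0$ and $P\ge1$ for which $\omega=\zeta(t_1)-\zeta(t_1+P)$ is arbitrarily small. Extend the curve $\zeta(t_1+t)+t\omega/P$ periodically from $[0,P]$, and mollify it with a sufficiently narrow kernel. Each position–velocity pair of the result is within $O(\|\omega\|)$ of a pair $(\zeta,F(\zeta))$ on the trap.

The nearest-point projection onto $\partial\mathcal C$ is smooth near $\partial\mathcal C$. Its tangent map fixes these pairs, because $F$ is tangent to $\partial\mathcal C$ along the trap. After projecting, we obtain a smooth $P$-periodic curve $q$ in $\partial\mathcal C$ with
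$$\|\dot q-F(q)\|\le\sigma,\qquad\operatorname{dist}(q,\mathcal Z)\le\sigma .$$

*Step 2: Coordinates.* Project the columns of $g(q(t))$ orthogonally onto the tangent space of $\partial\mathcal C$ at $q(t)$, and call the result $G(t)$. Then $\|G-g(q)\|\le c\sigma$, and $G$ has rank $m$. Its orthogonal complement in the tangent space is an orientable vector bundle over a circle. It therefore has a smooth periodic frame $E(t)$, which is empty if $m=n-1$.

Let $Y(t)$ and $W(t)$ be the first two row blocks of $[\,G\ \ E\ \ \nabla h(q)\,]^{-1}$. The functions
$$y=Y(t)(x-q(t)),\qquad w=W(t)(x-q(t)),\qquad z=h(x)+\|y\|^2$$
form smooth periodic coordinates on a tube around the graph of $q$. On that graph they vanish, and $\partial x/\partial y=G$.

*Step 3: A local model.* Choose a smooth, nonconstant, $P$-periodic $r$ with $\|r-k(q)\|\le\sigma$. On the tube, define
$$\dot y=u-r(t),\qquad\dot w=-w,\qquad\dot z=-z-\|y\|^2,\tag{15}$$
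with the controller $k_0=r(t)-y$. Since $h=z-\|y\|^2$, this controller gives $\dot h=-h$.

Write (15) as $\dot x=f_0+g_0u$. Along $q$ we have $g_0=G$ and $f_0=\dot q-Gr$. Thus $(f_0,g_0,k_0)$ is within $c\sigma$ of $(f,g,k)$ along $q$. By continuity, the same holds on the whole tube after shrinking it.

*Step 4: Gluing.* Let $\chi(t,x)\in[0,1]$ be smooth, $P$-periodic, supported in the tube, and equal to one near the graph of $q$. Set
$$\tilde g=\chi g_0+(1-\chi)g,\qquad\tilde k=\chi k_0+(1-\chi)k,$$
$$\tilde f=\chi f_0+(1-\chi)f+\sigma\chi(1-\chi)\nabla h .$$
The new closed-loop vector field is
$$\chi(f_0+g_0k_0)+(1-\chi)F+\chi(1-\chi)\big[\sigma\nabla h-(g_0-g)(k_0-k)\big].$$
The product in brackets is $O(\sigma^2)$, and $\|\nabla h\|$ is bounded away from zero near $\partial\mathcal C$. For small $\sigma$, the last term therefore contributes nonnegatively to $\dot h$. Assumption 2 holds with $\tilde\alpha(s)=\max\{s,\alpha(s)\}$, so we have a $c\sigma$-neighbor.

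*Step 5: Failure of held inputs.* Choose $a>0$ so small that the box $\{\|y\|^2\le a,\ \|w\|\le a,\ |z|\le a\}$ lies in $\{\chi=1\}$ at all times. Take an initial state with
$$\|y\|^2<z<a,\qquad\|w\|<a .$$
These states form a nonempty open subset of $\operatorname{Int}\mathcal C$.

Suppose a held input keeps the trajectory in $\mathcal C$. While the state is in the box, $z\ge\|y\|^2\ge0$, so $z$ and $\|w\|$ are nonincreasing by (15). The state therefore never leaves the box. Integrating the equation for $z$ gives $\int_0^\infty\|y\|^2\le z(0)$. By Lemma 4, the input cannot have finite mean rate. ∎

The necessity in Theorem 4 concerns robustness. An individual system with a trap may be safe under held inputs, for example when $f=0$ and $k=0$. However, arbitrarily close to it lies a system, safe in continuous time, with an open set of safe states that no held input of finite mean rate can protect.

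## V. Application to Planar Systems: Optimality of the Orders

Both examples use the unit disc
$$h(x)=1-(x_1+1)^2-x_2^2,$$
where subscripts now denote components. In each, direct substitution shows that the nominal controller gives $\dot h+h=x_1^2$ everywhere. Assumptions 1–3 thus hold with $\alpha(s)=s$. The lower bounds allow inputs of any size.

### A. The Fourth Order

Consider
$$\dot x_1=-x_1+x_2^2,\qquad\dot x_2=u-\cos t,\qquad k=\cos t-(x_1+\tfrac32)x_2.\tag{16}$$

**Theorem 5** *(Unavoidable Persistent Violation).* There is $c>0$ such that, for $0<T\le1$, every initial state of (16) and every held input of mean rate at most $1/T$ give
$$\liminf_{t\to\infty}h(x(t))\le-cT^4 .$$

*Proof.* Integrating the first equation gives
$$\int_0^tx_2^2=x_1(t)-x_1(0)+\int_0^tx_1 .$$
Lemma 4, with $y=x_2$, then forces $\limsup_{t\to\infty}x_1(t)\ge c_0T^4$. The claim follows from $h\le-2x_1$. ∎

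Together with Theorem 2, this shows that the least worst-case violation of (16) at mean rate $1/T$ has order exactly $T^4$. No choice of trigger, memory or prediction improves the order.

### B. The Third Order

Consider the controllable linear system
$$\dot x_1=-x_1+x_2,\qquad\dot x_2=u,\qquad k=-1-x_1-\tfrac12x_2.\tag{17}$$

**Theorem 6** *(Unavoidable Boundary Layer).* For every $0<T\le1/5$, system (17) has an initial state with $h\ge T^3/500$ from which every constant input gives
$$\min_{0\le t\le T}h(x(t))\le-T^3/500 .$$

*Proof.* Put $\bar h=-2x_1-x_2^2=h+x_1^2$. Take $x_2(0)=T/4$ and $x_1(0)=-T^2/32-T^3/800$. Then $\bar h(x(0))=T^3/400$ and $h(x(0))\ge T^3/500$. Under a constant input, $x_2(s)=T/4+us$ and
$$e^t\bar h(x(t))=\frac{T^3}{400}-R(t),\qquad R(t)=2(1+u)\int_0^te^sx_2\,ds+\int_0^te^sx_2^2\,ds .$$

If $u\ge-1$, then $x_2(s)\ge T/4-s\ge0$ on $[0,T/4]$. Hence $R(T/4)\ge T^3/192$.

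If $u<-1$, then $x_2$ changes from positive to negative at some $s_0<T/4$. Thus
$$\int_0^Te^sx_2\,ds\le e^{s_0}\int_0^Tx_2\,ds<0 .$$
Hence $R(T)\ge\int_0^Tx_2^2\,ds\ge u^2T^3/12\ge T^3/12$.

In both cases, some $t\le T$ satisfies $h(x(t))\le e^{-T}\big(\frac1{400}-\frac1{192}\big)T^3\le-T^3/500$. ∎

So the third order in Theorems 1 and 2 is optimal whenever the first hold lasts at least $T$. System (17) has no trap by Corollary 1, so the order of the layer in Theorem 3 is optimal as well.

## VI. Conclusion

For smooth systems with a compact, exponentially attractive safe set and a Lipschitz safeguarding controller, the worst-case cost of holding the input has order $T^3$ initially and $T^4$ afterwards. In the absence of traps, violations can be avoided from every safe state outside a layer of order $T^3$. In the robust sense of Theorem 4, this condition cannot be weakened.

The results assume exact state samples and allow the input to deviate from the nominal one, and the fourth-order design also uses an exact model. They do not cover hard input constraints, intersections of several barriers, or non-Lipschitz nominal controllers.
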